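# THE CORRELATION LENGTH OF KERNEL ESTIMATORS FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We ask what the representation $\mathrm P(\|X-x\|\le h)\sim f(x)\phi(h)$ implies for kernel estimators at neighbouring points. We suppose that it holds locally uniformly along a finite dimensional affine subspace of a Hilbert space, with $\phi$ in de Haan's class $\Gamma$. This covers every nondegenerate infinite dimensional Gaussian variable, along directions in the range of its covariance. We prove that the rescaled distribution of $X$ converges to a universal translation invariant measure. For independent samples, under conditions on the kernel and the response, the centered density and regression estimators then converge to explicit stationary Gaussian fields, on a scale that is negligible compared with the bandwidth. For kernels such as Epanechnikov's and suitable bandwidths, we obtain a Gumbel limit for the maximal deviation of the regression estimator over a cube and, with undersmoothing, simultaneous confidence bands.

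KEYWORDS: functional data, kernel estimation, small ball probabilities, Gaussian fields, confidence bands.

AMS SUBJECT CLASSIFICATION: 62G08, 62G15, 60G70, 62R10.

## 1. Introduction

In $\mathbb R^d$, the limiting correlation between the values of a kernel estimator at $x$ and $x+hv$ is the normalized autocorrelation of the kernel. This comes from the translation invariance of Lebesgue measure, and it underlies the theory of maximal deviations and confidence bands of Bickel, Rosenblatt [1] and Rosenblatt [19]. Oliveira [17] begins his study of functional data by observing that no Haar measure is available to play the same role. Like Masry [16], he works instead with the representation $\mathrm P(\|X-x\|\le h)=f(x)\phi(h)$, which gives the variance and the asymptotic normality at a fixed point. The representation concerns one ball at a time, whereas covariances concern intersections of balls. We ask whether it nevertheless determines the joint behaviour of the estimators at neighbouring points, and whether there is an invariant measure behind it.

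The limit distributions known to us for functional kernel estimators, such as those in [16, 17] and in Ferraty, Mas, Vieu [8], are at fixed points. For uniform deviations, Ferraty, Laksaci, Tadj, Vieu [7] give upper bounds under entropy conditions. The closest work is that of Mas [14, 15], who brought the class $\Gamma$ into this setting. Assuming independent coordinates with smooth densities, he showed in [14] that the local covariance matrix of $X$ is, entry by entry, asymptotically a multiple of the identity. That multiple corresponds to the square of the scale $\rho$ used below.

We answer both questions affirmatively in a Hilbert space, when the representation holds locally uniformly along a finite dimensional affine subspace. For any $\phi$, an explicit transform of $\phi$ gives the probability of the intersection of two balls, averaged over their position (Theorem 3.1). When $\phi$ is in the class $\Gamma$, the distribution of $X$ has, at every point considered, the same translation invariant limit on a scale $\rho=o(h)$ (Theorem 3.2). No independence of coordinates or smoothness of densities is assumed.

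For independent samples, the estimators then converge to Gaussian fields whose correlation depends only on the order to which the kernel vanishes at the boundary (Theorem 4.2). For the uniform kernel, the correlation at distance $s\rho$ tends to $\operatorname{erfc}(s/\sqrt8)$. For Brownian motion in $L^2[0,1]$, near the origin, $\rho=2h^2$. For kernels vanishing at least linearly at the boundary, and $n\phi(h)$ at least a small power of $1/\rho$, we prove a Bickel–Rosenblatt theorem over finite dimensional cubes (Theorem 4.6). With undersmoothing, it gives confidence bands whose formula involves neither $f$ nor $\phi$. Section 5 verifies the assumptions for Gaussian variables and some other log-concave ones. We do not treat dependent samples, or maximal deviations for the uniform kernel.

The limiting objects are familiar from other problems. The function erfc is the high dimensional limit of the overlap of Euclidean balls (Gneiting [9]), and the normality of projections of such balls is classical (see Diaconis, Freedman [6]). The invariant measure is the intensity of the max-stable field of Smith [21]; see also Kabluchko, Schlather, de Haan [11]. It also appears for sections of high dimensional Poisson–Voronoi tessellations, in Gusakova, Kabluchko, Thäle [10]. Those derivations use the symmetry of Lebesgue measure or of the sphere. Here the symmetry is deduced from the probabilities of balls, by means of Wiener's Tauberian theorem.

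## 2. Definitions and assumptions

Let $(X,Y)$, $(X_i,Y_i)$, $i\ge1$, be independent and equally distributed, with $X$ in a real separable Hilbert space $\mathbf S$ and $Y$ real. Write $B(x,h)$ for the closed ball, and $K_i(x)=K(\|x-X_i\|/h)$, where $h=h_n\to0$. With the convention $0/0=0$, put
$$\widehat f_n(x)=\frac1{n\phi(h)}\sum_{i=1}^nK_i(x),\qquad \widehat r_n(x)=\frac{\sum_{i=1}^nY_iK_i(x)}{\sum_{i=1}^nK_i(x)},\qquad r_h(x)=\frac{\mathbb E\,Y_1K_1(x)}{\mathbb EK_1(x)}.$$

Fix a subspace $\mathbf V\subset\mathbf S$ of finite dimension $k\ge1$, with orthogonal projection $\Pi$, and a nonempty relatively open subset $U$ of a translate of $\mathbf V$. The letter $T$ denotes a compact subset of $U$. Constants $C$ may depend on $T$ and on the exponents involved, and bounds are meant for $h$ small enough.

**(D1)**: There exist a nondecreasing function $\phi>0$ on $(0,\infty)$ and a continuous function $f>0$ on $U$ such that, as $h\to0$, uniformly on compact subsets of $U$,
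$$\mathrm P(\|X-x\|\le h)/\phi(h)\longrightarrow f(x).$$

This is an asymptotic form of the assumption in [17], imposed only on $U$. As $U$ is uncountable, it implies that $\phi(0+)=0$ and that $X$ has no atom in $U$. We put $\phi(0)=0$.

**(D2)**: There exists $\rho=\rho(h)>0$ such that, as $h\to0$, for every real $a$,
$$\phi\big((h^2+2a\rho^2)_+^{1/2}\big)/\phi(h)\longrightarrow e^a.$$

This is de Haan's $\Gamma$-variation at zero (see [2, 15]). The convergence is locally uniform by monotonicity, and it forces $\rho/h\to0$. For example, $\phi(h)\sim Ch^b\exp(-ch^{-\gamma})$, with $c,\gamma>0$, gives $\rho^2=h^{2+\gamma}/(c\gamma)$. The ratio $h^2/\rho^2$ may be viewed as an effective dimension at scale $h$.

The kernel and the response are subject to the following.

**(K1)**: $K(u)=(1-u^2)^p\kappa(u^2)$ on $[0,1]$ and $K(u)=0$ for $u>1$, where $p\ge0$ and $\kappa$ is bounded, Borel, nonnegative and continuous at $1$, with $\kappa(1)=1$.

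**(K2)**: In **(K1)**, $p\ge1$ and $\kappa$ is Lipschitz.

**(R1)**: The functions $r(x)=\mathbb E(Y|X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ are continuous at each point of $U$, as functions on $\mathbf S$, and $\sigma>0$ on $U$.

**(M1)**: On some open subset of $\mathbf S$ containing $U$, each conditional moment $\mathbb E(|Y|^m|X=x)$ is bounded.

The uniform kernel has $p=0$, and Epanechnikov's has $p=1$. We will need a bound of Potter type.

**Lemma 2.1.** *Suppose* **(D2)** *holds. For every $m$, uniformly in $b\ge0$,*
$$\phi\big((h^2-2b\rho^2)_+^{1/2}\big)\le C(1+b)^{-m}\phi(h).$$

Proof: Put $F(t)=\phi(\sqrt{2t_+})$ and $q(t)=\rho^2(\sqrt{2t})$, so that **(D2)** reads
$$F(t+aq(t))/F(t)\longrightarrow e^a,\qquad t\to0. \tag{1}$$
Let $t'=t-q(t)$. Using (1) twice gives $F(t'-q(t'))/F(t)\to e^{-2}$, so $q(t')/q(t)\to1$ by monotonicity. Given $\varepsilon>0$, for small $t$ we thus have $0<t'<t$, $q(t')\le(1+\varepsilon)q(t)$ and $F(t')\le F(t)/2$. Iterating, $F(t-bq(t))\le2^{-j}F(t)$ whenever $(1+\varepsilon)^j\le1+\varepsilon b$. Take the largest such $j$, with $\varepsilon$ chosen so that $(1+\varepsilon)^m\le2$. ■

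## 3. Asymptotics for neighbouring balls

**3.1. An averaged formula.** The first result needs no regularity of $\phi$. For $\delta\ge0$, define
$$\Lambda(h,\delta)=\frac2\pi\int_0^{\pi/2}\phi\Big(\Big(h^2-\frac{\delta^2}{4\sin^2\theta}\Big)_+^{1/2}\Big)\,d\theta .$$

**Theorem 3.1.** *Suppose* **(D1)** *holds. Let $e\in\mathbf V$ be a unit vector, put $x_s=x+se$, and suppose $x_s\in U$ for $0\le s\le s_0$. Then, uniformly in $\delta\ge0$,*
$$\int_0^{s_0}\mathrm P\big(X\in B(x_s,h)\cap B(x_{s+\delta},h)\big)\,ds=\Lambda(h,\delta)\int_0^{s_0}f(x_s)\,ds+o(\phi(h)).$$

Proof: Let $\tau=\langle X-x,e\rangle$, and let $D$ be the distance from $X$ to the line $x+\mathbb Re$. The set $J_h=\{s:\|X-x_s\|\le h\}$ is empty or an interval centered at $\tau$, and its length is $l_h=2(h^2-D^2)_+^{1/2}$. Let $I$ be the indicator of $\{0\le\tau\le s_0\}$.

For an interval $J\subset J_h$, the numbers $|J\cap[0,s_0]|$ and $|J|I$ differ by at most the length of the part of $J_h$ within distance $h$ of $\{0,s_0\}$. By **(D1)**, that length has expectation $O(h\phi(h))$. Taking $J=J_h$ gives
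$$\mathbb E(l_hI)\sim\phi(h)\int_0^{s_0}f(x_s)\,ds. \tag{2}$$
Taking $J=J_h\cap(J_h-\delta)$ shows that the integral in the statement is $\mathbb E((l_h-\delta)_+I)+O(h\phi(h))$.

Now, for $l\ge0$,
$$(l-\delta)_+=\frac2\pi\int_0^{\pi/2}\Big(l^2-\frac{\delta^2}{\sin^2\theta}\Big)_+^{1/2}d\theta .$$
This follows from the substitution $t=\cot\theta$ and the identity $\int_0^c\frac{\sqrt{c^2-t^2}}{1+t^2}dt=\frac\pi2(\sqrt{1+c^2}-1)$. For $l=l_h$, the integrand is $l_{h'}$, where $h'=(h^2-\delta^2/(4\sin^2\theta))_+^{1/2}\le h$. Apply (2) at each radius $h'$ and integrate in $\theta$. ■

**3.2. The invariant limit.** Under **(D2)** the averaging can be removed, and any number of balls can be treated together. For $x\in U$, define
$$A_x=\frac{h^2-\|X-x\|^2}{2\rho^2},\qquad Z_x=\frac{\Pi(X-x)}\rho,\qquad \nu_{x,h}=\frac{\mathrm P((A_x,Z_x)\in\cdot\,)}{f(x)\phi(h)}.$$
For $(a,z)\in\mathbb R\times\mathbf V$ and $v\in\mathbf V$, write
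$$a_v=a+\langle z,v\rangle-\tfrac12\|v\|^2,\qquad Q_{v,b}=\{(a,z):a_v\ge b\}.$$
Moving the centre from $x$ to $x+\rho v$ acts on $(A_x,Z_x)$ by $(a,z)\mapsto(a_v,z-v)$. In the coordinates $(w,z)$, where $w=a+\|z\|^2/2$, this is the translation $(w,z)\mapsto(w,z-v)$. It therefore preserves the measure
$$\nu=(2\pi)^{-k/2}e^{-a-\|z\|^2/2}\,da\,dz=(2\pi)^{-k/2}e^{-w}\,dw\,dz .$$

**Theorem 3.2.** *Suppose* **(D1)** *and* **(D2)** *hold. Let $h_n\to0$, $x_n\in T$, and $\nu_n=\nu_{x_n,h_n}$.*

(a) *For fixed $m$ and $b$, uniformly for $x\in T$ and bounded $v$,*
$$\int_{Q_{v,b}}(1+|a|+\|z\|)^m\,d\nu_{x,h}\le C.$$

(b) *$\nu_n$ converges vaguely to $\nu$.*

(c) *Let $g_n$ be Borel functions bounded by $C(1+|a|+\|z\|)^m$. Suppose each vanishes outside a union of a fixed number of sets $Q_{v,b}$, with $v$ and $b$ bounded uniformly in $n$. Suppose also that, for Lebesgue almost every $\omega$, $g_n(\omega_n)\to g(\omega)$ whenever $\omega_n\to\omega$. Then $\int g_n\,d\nu_n\to\int g\,d\nu$.*

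Proof: *Step 1. Moments.* For fixed $b$ and small $h$,
$$\nu_{x,h}(Q_{v,b})=\frac{\mathrm P(\|X-x-\rho v\|^2\le h^2-2b\rho^2)}{f(x)\phi(h)}\longrightarrow e^{-b}, \tag{3}$$
uniformly for $x\in T$ and bounded $v$. By Lemma 2.1, the same quantity is at most $C(1+b)^{-m-1}$ for all $b\ge0$. Hence $\int(a_v)_+^m\,d\nu_{x,h}\le C$.

If $e_1,\dots,e_k$ is an orthonormal basis of $\mathbf V$, then $a_{v\pm e_i}=a_v\pm\langle z-v,e_i\rangle-\frac12$. On $Q_{v,b}$ it follows that
$$1+|a|+\|z\|\le C\Big(1+\sum_{i,\pm}(a_{v\pm e_i})_+\Big),$$
which proves (a).

*Step 2. Limit points.* Every compact set lies in some $Q_{0,b}$, so $(\nu_n)$ is vaguely relatively compact. Let $\nu'$ be a limit point. By (3), $\nu'(a_v>b)\le e^{-b}$. By (a), no mass of $Q_{v,b}$ escapes to infinity, so $\nu'(a_v\ge b)\ge e^{-b}$. Consequently
$$\nu'(Q_{v,b})=e^{-b}\qquad\text{for all }v\in\mathbf V,\ b\in\mathbb R. \tag{4}$$

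*Step 3. Uniqueness.* Use the coordinates $(w,z)$, in which $a_v=w-\|z-v\|^2/2$. Put
$$\mu=e^w\nu',\qquad \chi(w,z)=e^{-w}\mathbf 1\{w\ge\|z\|^2/2\}.$$
Then (4) says that every translate of $\chi$ has integral $1$ with respect to $\mu$. Since $\chi$ is bounded below on some ball, $\mu$ is bounded on the translates of any compact set. The Fourier transform of $\chi$ is
$$\widehat\chi(t,y)=(2\pi)^{k/2}(1+it)^{-1-k/2}\exp\Big(-\frac{\|y\|^2}{2(1+it)}\Big),$$
which never vanishes. By Wiener's theorem [20, Chapter 9], the translates of $\chi$ span a dense subspace of $L^1$.

For continuous $\psi$ with compact support, the bounded function $\mu*\psi-(2\pi)^{-k/2}\int\psi$ is orthogonal to all these translates, so it is zero. Thus $\mu=(2\pi)^{-k/2}dw\,dz$ and $\nu'=\nu$. This proves (b).

*Step 4. Integrals.* On a ball of radius $M$, the convergence in (c) follows from (b) and the extended continuous mapping theorem. By (a) with exponent $m+1$, the integral of $|g_n|$ outside this ball is at most $C/M$. Let $M\to\infty$. ■

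The limiting correlations will be the functions
$$R_p(s)=\frac{\int_0^{\pi/2}\exp\big(-s^2/(8\sin^2\theta)\big)\sin^{2p}\theta\,d\theta}{\int_0^{\pi/2}\sin^{2p}\theta\,d\theta},\qquad p\ge0 .$$
We interpret $a_+^0$ as $\mathbf 1\{a\ge0\}$.

**Lemma 3.3.** *For $p\ge0$, $\int a_+^p(a_v)_+^p\,d\nu=\Gamma(2p+1)R_p(\|v\|)$. Moreover, $R_0(s)=\operatorname{erfc}(s/\sqrt8)$ for $s\ge0$.*

Proof: Put $s=\|v\|$, and let $\mathcal N$ be standard normal. By invariance of $\nu$, we may replace the pair $a,a_v$ by $a_{-v/2},a_{v/2}$. Integrating first in $a$, the integral becomes
$$e^{-s^2/8}\,\mathbb E\psi(s|\mathcal N|),\qquad \psi(t)=\int_0^\infty b^p(b+t)^pe^{-b-t/2}\,db .$$
The function $\psi$ is the autocorrelation of $b_+^pe^{-b/2}$, whose Fourier transform has squared modulus proportional to $(1+4\omega^2)^{-p-1}$. Hence $\psi(t)=\Gamma(2p+1)\mathbb E\cos(t\tau/2)$, where $\tau$ has density proportional to $(1+\tau^2)^{-p-1}$.

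Averaging over $\mathcal N$ gives $\Gamma(2p+1)\mathbb E\exp(-s^2(1+\tau^2)/8)$, and we substitute $\tau=\cot\theta$. For $p=0$ we also have $\psi(t)=e^{-t/2}$, and $e^{-s^2/8}\mathbb Ee^{-s|\mathcal N|/2}=\operatorname{erfc}(s/\sqrt8)$. ■

The last assertion is Craig's formula [5].

**Corollary 3.4.** *Suppose* **(D1)** *and* **(D2)** *hold, and let $x\in U$.*

(a) *Given $\|X-x\|\le h$, the pair $(A_x,Z_x)$ converges, in distribution and with all moments, to a standard exponential variable and an independent standard Gaussian vector of $\mathbf V$.*

(b) *For $v\in\mathbf V$,*
$$\mathrm P\big(X\in B(x,h)\cap B(x+\rho v,h)\big)\sim f(x)\phi(h)\operatorname{erfc}\big(\|v\|/\sqrt8\big). \tag{5}$$

(c) *If $nf(x)\phi(h)\to1$, the finite dimensional distributions of*
$$v\longmapsto\frac{h^2-\min_{i\le n}\|X_i-x-\rho v\|^2}{2\rho^2}$$
*converge to those of $\max_j(w_j-\|z_j-v\|^2/2)$, where the $(w_j,z_j)$ form a Poisson process with intensity $\nu$.*

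Proof: Parts (a) and (b) follow from Theorem 3.2(c) and Lemma 3.3. For (c), let $Q=\bigcup_jQ_{v_j,b_j}$ be a finite union. The probability that the field is below $b_j$ at every $v_j$ is $(1-f(x)\phi(h)\nu_{x,h}(Q))^n$, which tends to $e^{-\nu(Q)}$. ■

Assumption **(D2)** is also necessary for (5).

**Proposition 3.5.** *Suppose* **(D1)** *holds. If some function $\rho(h)>0$ satisfies (5) for all $x\in U$ and $v\in\mathbf V$, then* **(D2)** *holds with this $\rho$.*

Proof: Renormalizing $f$, we may take $\phi(h)=\mathrm P(\|X-x_0\|\le h)$ for some $x_0\in U$. Let $B_h$ have the distribution of $A_{x_0}$ given $A_{x_0}\ge0$. Let $B$ be standard exponential, and let $\Theta$ be uniform on $[0,\pi/2]$ and independent of both. By Theorem 3.1 and dominated convergence, for $s>0$,
$$\mathrm P(8B_h\sin^2\Theta\ge s^2)=\frac{\Lambda(h,s\rho)}{\phi(h)}\longrightarrow R_0(s)=\mathrm P(8B\sin^2\Theta\ge s^2).$$
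So $B_h$ is tight as $h\to0$, and every limit point has the moments of $B$. Hence $B_h$ converges in distribution to $B$, which is (1) for $a\le0$.

In particular, $F(t-)\sim F(t)$. Given $c>0$, the point $t^*=\inf\{s:F(s)\ge e^cF(t)\}$ therefore satisfies $F(t^*)\sim e^cF(t)$. Applying (1) at $t^*$ gives $t^*-t\sim cq(t^*)$, and then $F(t+aq(t^*))/F(t)\to e^a$ for all $a<c$. Comparing with (1) at $a=-1$ shows that $q(t^*)\sim q(t)$. Thus (1) holds for all $a<c$, and $c$ is arbitrary. ■

## 4. Asymptotics for independent samples

Put $N=n\phi(h)$. Extend $\kappa$ by constants outside $[0,1]$, and define
$$K_h(a)=a_+^p\,\kappa(1-2a\rho^2/h^2),\qquad W_x=K_h(A_x),\qquad \xi_x=W_x\,(Y-r_h(x)).$$
Then $K(\|X-x\|/h)=(2\rho^2/h^2)^pW_x$ and $\mathbb E\xi_x=0$. Indicating the $i$-th observation by a further subscript,
$$\frac{\widehat f_n(x)}{\mathbb E\widehat f_n(x)}-1=\frac{\sum_i(W_{x,i}-\mathbb EW_x)}{n\,\mathbb EW_x},\qquad \widehat r_n(x)-r_h(x)=\frac{\sum_i\xi_{x,i}}{\sum_iW_{x,i}}. \tag{6}$$

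**4.1. Asymptotic normality.** We first compute the moments of these variables.

**Lemma 4.1.** *Suppose* **(D1)**, **(D2)**, **(K1)**, **(R1)** *and* **(M1)** *hold. Uniformly for $x\in T$ and $y=x+\rho v$ with $v\in\mathbf V$ bounded,*
$$\begin{aligned}
\mathbb EW_x&=\big(\Gamma(p+1)+o(1)\big)f(x)\phi(h),\\
\mathbb EW_xW_y&=\big(\Gamma(2p+1)R_p(\|v\|)+o(1)\big)f(x)\phi(h),\\
\mathbb E\xi_x\xi_y&=\big(\Gamma(2p+1)R_p(\|v\|)\sigma^2(x)+o(1)\big)f(x)\phi(h),\\
\mathbb EW_x\xi_y&=o(\phi(h)).
\end{aligned}$$
*Moreover, for every $m\ge1$ and all $x,y\in T$,*
$$\mathbb EW_x^m+\mathbb E|\xi_x|^m\le C\phi(h),\qquad |\mathbb E\xi_x\xi_y|\le C\phi(h)\big(1+\|x-y\|/\rho\big)^{-m}. \tag{7}$$

Proof: We have $K_h(a)\le Ca_+^p$, and $K_h(a)\to a_+^p$ locally uniformly. The first two relations follow from Theorem 3.2(c) and Lemma 3.3, applied along arbitrary convergent sequences of points $x$ and $v$. By **(R1)**, on $B(x,2h)$ the functions $r-r_h(x)$, $r-r_h(y)$ and $\sigma^2-\sigma^2(x)$ tend uniformly to zero. Conditioning on $X$ gives the next two relations.

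The first bound in (7) follows from Theorem 3.2(a) and **(M1)**. For the second, the parallelogram identity gives
$$B(x,h)\cap B(y,h)\subset B\Big(\frac{x+y}2,\big(h^2-\|x-y\|^2/4\big)_+^{1/2}\Big).$$
By Lemma 2.1, the intersection has probability $P_{x,y}\le C\phi(h)(1+\|x-y\|/\rho)^{-2m}$. Finally, $|\mathbb E\xi_x\xi_y|\le(\mathbb E\xi_x^4\,\mathbb E\xi_y^4)^{1/4}P_{x,y}^{1/2}$. ■

**Theorem 4.2.** *Suppose* **(D1)**, **(D2)**, **(K1)**, **(R1)** *and* **(M1)** *hold, and that $N\to\infty$. For $x\in U$, the finite dimensional distributions of*
$$v\longmapsto\frac{\Gamma(p+1)\sqrt{Nf(x)}}{\sqrt{\Gamma(2p+1)}}\left(\frac{\widehat f_n(x+\rho v)}{\mathbb E\widehat f_n(x+\rho v)}-1,\ \frac{\widehat r_n(x+\rho v)-r_h(x+\rho v)}{\sigma(x)}\right)$$
*converge to those of two independent centered Gaussian fields on $\mathbf V$, each with covariance $R_p(\|v-v'\|)$.*

Proof: Take finitely many points $y=x+\rho v$, and consider the sums $N^{-1/2}\sum_i(W_{y,i}-\mathbb EW_y)$ and $N^{-1/2}\sum_i\xi_{y,i}$. Their limiting covariances are given by Lemma 4.1, since products of expectations are $O(\phi^2(h))$. By (7), the third absolute moments of the summands add up to $O(N^{-1/2})$. The Lyapounov and Cramér–Wold theorems give joint asymptotic normality. In particular, $N^{-1}\sum_iW_{y,i}\to\Gamma(p+1)f(x)$ in probability, and (6) concludes the proof. ■

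**4.2. Maximal deviation.** We quote three results. The first is Proposition 2.1 of Chernozhukov, Chetverikov, Kato [4], used under their condition (E.2), with $q>2c+2$ and their $B_n$ a constant multiple of $d^{1/q}$.

**Lemma 4.3.** *For each $J$, let $\Xi_1,\dots,\Xi_J$ be independent centered vectors in $\mathbb R^d$, with $3\le d\le J^c$ for a fixed $c$. Suppose that, for each $m$, the $m$-th absolute moments of their coordinates are bounded as $J\to\infty$, and that the coordinates of $J^{-1/2}\sum_j\Xi_j$ have variance $1$. Then the probability that this sum lies in a hyperrectangle differs by $o(1)$, uniformly, from the same probability for a centered Gaussian vector with the same covariance.*

The second is the normal comparison inequality, in the form obtained by interpolating linearly between the two covariance matrices (see Leadbetter, Lindgren, Rootzén [12, Section 4.2]). Singular matrices are included by continuity.

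**Lemma 4.4.** *If $G^0,G^1$ are centered Gaussian vectors with unit variances and correlations $r^0_{ij},r^1_{ij}$, then*
$$\mathrm P(\max_iG^1_i\le u)-\mathrm P(\max_iG^0_i\le u)\le\sum_{i<j}\left(\int_{r^0_{ij}}^{r^1_{ij}}\frac{e^{-u^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt\right)_+ .$$

The third is a case of the classical limit theorem for stationary fields (see Piterbarg [18, Section 14]).

**Lemma 4.5.** *Let $G$ be a continuous centered Gaussian field on $\mathbb R^k$ with covariance $e^{-\lambda\|s-t\|^2/2}$, and let $T$ be a cube of volume $|T|$. If $L,u\to\infty$ and*
$$|T|L^k\lambda^{k/2}(2\pi)^{-(k+1)/2}u^{k-1}e^{-u^2/2}\longrightarrow\tau\in(0,\infty),$$
*then $\mathrm P(\sup_{LT}G\le u)\to e^{-\tau}$.*

From now on, $T\subset U$ is a closed $k$-dimensional cube. Define
$$\widehat s_n(x)=\frac{\big(\sum_iK_i^2(x)(Y_i-\widehat r_n(x))^2\big)^{1/2}}{\sum_iK_i(x)},\qquad M_n=\sup_{x\in T}\frac{|\widehat r_n(x)-r_h(x)|}{\widehat s_n(x)},$$
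and, with $\lambda=p/(4p-2)$,
$$b(L)=2k\log L+(k-1)\log(2k\log L)+2\log\frac{2|T|\lambda^{k/2}}{(2\pi)^{(k+1)/2}}.$$

**Theorem 4.6.** *Suppose* **(D1)**, **(D2)**, **(K1)**, **(K2)**, **(R1)** *and* **(M1)** *hold, and that $N\ge\rho^{-\eta}$ for some $\eta>0$ and all large $n$. Then, for every real $t$,*
$$\mathrm P\big(M_n^2\le b(1/\rho)+2t\big)\longrightarrow\exp(-e^{-t}).$$

Proof: Put $L=1/\rho$, and identify $T$ isometrically with a cube of $\mathbb R^k$. We remove the random denominator, describe the correlation of the remaining field, replace that field by a Gaussian vector on a fine grid, and compare the vector with two stationary fields.

*Step 1. Uniform bounds.* Call a family $\psi_x=\psi_{x,h}(X,Y)$, continuous in $x\in T$, *regular* if, for every $m\ge1$,
$$\mathbb E|\psi_x|^m\le C\phi(h),\qquad\mathbb E|\psi_x-\psi_y|^m\le C\phi(h)(L\|x-y\|)^m.$$
By **(K2)**, $K_h$ is locally Lipschitz, with $|K_h'(a)|\le C(1+|a|)^p$ almost everywhere. For $y=x+\rho v$ and $\|v\|\le1$, this gives
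$$|W_y-W_x|\le C\|v\|(1+|A_x|+\|Z_x\|)^{p+1}\mathbf 1\{A_x\ge0\text{ or }A_y\ge0\}. \tag{8}$$
So $W_x$ and $W_xY$ are regular, by Theorem 3.2(a) and **(M1)**.

Sums and products of regular families are regular, the latter by the Cauchy–Schwarz inequality. Regularity is also preserved on multiplying by a deterministic function that is bounded and $CL$-Lipschitz. For regular $\psi_x$, the function $\mathbb E\psi_x/\phi(h)$ is of this kind. By Lemma 4.1, $\mathbb EW_x/\phi(h)$ and $s_x^2=\mathbb E\xi_x^2/\phi(h)$ are bounded away from zero. It follows in turn that $r_h$ is bounded and $CL$-Lipschitz, that $\xi_x$ is regular, and that $\xi_x/s_x$ is regular.

For a regular family, Rosenthal's inequality shows that the field $\zeta(Lx)=N^{-1/2}\sum_i(\psi_{x,i}-\mathbb E\psi_x)$ on $LT$ satisfies, for every $m$,
$$\mathbb E|\zeta(s)|^m\le C,\qquad \mathbb E|\zeta(s)-\zeta(s')|^m\le C\|s-s'\|^m. \tag{9}$$
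By Kolmogorov's continuity theorem, its Hölder norm of order $1/2$ on a subcube of fixed size has bounded moments of all orders. Covering $LT$ by $O(L^k)$ overlapping subcubes, we get, for every $\gamma>0$,
$$\sup_{LT}|\zeta|+\sup_{0<\|s-s'\|\le1}\frac{|\zeta(s)-\zeta(s')|}{\|s-s'\|^{1/2}}=O_{\mathrm P}(L^\gamma). \tag{10}$$
The fields of Lemma 4.5 also satisfy (9), hence (10).

*Step 2. The denominator.* Put $D_x=\widehat r_n(x)-r_h(x)$. By (6),
$$\frac{D_x}{\widehat s_n(x)}=\frac{\sum_i\xi_{x,i}}{\big(\sum_i(\xi_{x,i}-D_xW_{x,i})^2\big)^{1/2}} .$$
Apply (10) to $W_x$, $W_x^2$, $\xi_x$ and $\xi_x^2$, and use $N\ge L^\eta$. Uniformly on $T$, we obtain
$$D_x=O_{\mathrm P}(L^{-\eta/4}),\qquad \frac1N\sum_iW_{x,i}^2=O_{\mathrm P}(1),\qquad\frac1N\sum_i\xi_{x,i}^2=s_x^2+O_{\mathrm P}(L^{-\eta/4}).$$
The denominator is therefore $\sqrt Ns_x(1+O_{\mathrm P}(L^{-\eta/4}))$, and
$$M_n=\sup_{LT}|\zeta_n|+O_{\mathrm P}(L^{-\eta/8}),\qquad\text{where }\ \zeta_n(Lx)=\frac{1}{\sqrt N s_x}\sum_i\xi_{x,i}. \tag{11}$$
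The field $\zeta_n$ is centered and has variance $1$. Denote its correlation by $c_n$.

*Step 3. The correlation near the diagonal.* We claim that
$$\frac{1-c_n(s,s')}{\|s-s'\|^2}\longrightarrow\frac\lambda2\qquad\text{as }n\to\infty\text{ and }\|s-s'\|\to0\text{ jointly}. \tag{12}$$
It suffices to consider sequences $x,\ y=x+\rho\delta e\in T$, with $x\to x^*$, $0<\delta\to0$, and unit vectors $e\to e^*$. Put $\Delta=(W_y-W_x)/\delta$.

As a function of $(A_x,Z_x)$, $\Delta$ converges to $pa_+^{p-1}\langle z,e^*\rangle$ in the sense of Theorem 3.2(c), the exceptional set being $\{a=0\}$. The required domination is (8). The limit is odd in $z$, so
$$\frac{\mathbb E\Delta^2}{\phi(h)}\longrightarrow f(x^*)\,p^2\,\Gamma(2p-1),\qquad\frac{\mathbb E\Delta W_x}{\phi(h)}\longrightarrow0 .$$
Next, as $\mathbb E|\Delta|=O(\phi(h))$, **(R1)** gives
$$(r_h(y)-r_h(x))\,\mathbb EW_y=\delta\,\mathbb E\big[\Delta\,(r(X)-r_h(x))\big]=o(\delta\phi(h)).$$
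Hence $(\xi_y-\xi_x)/\delta=\Delta(Y-r_h(x))+o(1)W_y$, with a deterministic $o(1)$. Conditioning on $X$,
$$\frac{\mathbb E(\xi_y-\xi_x)^2}{\delta^2\phi(h)}\longrightarrow\sigma^2(x^*)f(x^*)\,p^2\,\Gamma(2p-1),\qquad\frac{\mathbb E\,\xi_x(\xi_y-\xi_x)}{\delta\phi(h)}\longrightarrow0 .$$
These two limits give $s_y-s_x=o(\delta)$. Also $s_x^2\to\sigma^2(x^*)f(x^*)\Gamma(2p+1)$, and
$$2s_xs_y\big(1-c_n(Lx,Ly)\big)=\frac{\mathbb E(\xi_y-\xi_x)^2}{\phi(h)}-(s_y-s_x)^2 .$$
This proves (12), because $p^2\Gamma(2p-1)/\Gamma(2p+1)=\lambda$.

Now fix $\varepsilon\in(0,1)$, and put $c^\pm(s,s')=\exp(-(1\pm\varepsilon)\lambda\|s-s'\|^2/2)$. By (12), there is $\delta_0>0$ such that, for large $n$,
$$c^+\le c_n\le c^-\qquad\text{when }\|s-s'\|\le\delta_0. \tag{13}$$
Since $0<R_p<1$ on $(0,\infty)$, Lemma 4.1 gives a constant $c_*\in(0,1)$ that bounds $|c_n|$ and $c^\pm$ when $\|s-s'\|>\delta_0$ and $n$ is large. Choose $\beta\in(0,1)$ with
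$$1+3\beta<\frac2{1+c_*}. \tag{14}$$

*Step 4. Gaussian approximation.* Let $\mathcal G$ be a regular grid in $LT$ with mesh of order $L^{-\beta}$. It has $O(L^{k+k\beta})$ points. By (10), restricting the supremum in (11) to $\mathcal G$ changes it by $O_{\mathrm P}(L^{-\beta/4})$.

Split the sample into $J=\lfloor N\rfloor$ blocks of nearly equal size, which is at most $3/\phi(h)$. On $\mathcal G$ we have $\zeta_n=J^{-1/2}\sum_j\Xi_j$, where $\Xi_j(Lx)$ is $(J/N)^{1/2}$ times the sum of the $\xi_{x,i}/s_x$ over the $j$-th block. By Rosenthal's inequality, the coordinates of $\Xi_j$ have bounded moments of every order. As $N\ge L^\eta$, the size of $\mathcal G$ is at most a fixed power of $J$. By Lemma 4.3, we may replace $\zeta_n$ on $\mathcal G$ by a centered Gaussian vector $G_n$ with covariance $c_n$.

*Step 5. Comparison.* Let $u^2=b(L)+2t$, so that $u^2\sim2k\log L$. Let $G^\pm$ and $\widetilde G^\pm$ be independent centered Gaussian fields with covariance $c^\pm$, restricted to $\mathcal G$. Apply Lemma 4.4 twice:

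- with $G^1=(G_n,-G_n)$ and $G^0=(G^-,\widetilde G^-)$;
- with $G^1=(G^+,\widetilde G^+)$ and $G^0=(G_n,-G_n)$.

In either case, consider two coordinates attached to grid points $s,s'$.

If $\|s-s'\|\le\delta_0$ and they belong to the same half of the vector, they contribute nothing, by (13). If $\|s-s'\|\le\delta_0$ and they belong to different halves, both correlations are nonpositive, and the contribution is at most $e^{-u^2}$. If $\delta_0<\|s-s'\|\le L^\beta$, it is at most $e^{-u^2/(1+c_*)}$. There are $O(L^{k+3k\beta})$ pairs of these types, so their total tends to zero by (14).

The remaining pairs number $O(L^{4k})$. By (7), each contributes $O(L^{-m\beta})$, for any $m$. Consequently
$$\mathrm P\big(\max_{\mathcal G}G^+\le u\big)^2-o(1)\le\mathrm P\big(\max_{\mathcal G}|G_n|\le u\big)\le\mathrm P\big(\max_{\mathcal G}G^-\le u\big)^2+o(1).$$
By (10) and Lemma 4.5, the squared probabilities converge to $\exp(-(1\pm\varepsilon)^{k/2}e^{-t})$. The errors from (11) and from discretization are $o_{\mathrm P}(1/u)$, so they are absorbed by an arbitrarily small change of $t$. Letting $\varepsilon\to0$ completes the proof. ■

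The unknown scale can be estimated from the sample. Fix $x_0\in T$, and put
$$\widehat\rho^{\,2}=\frac{\sum_i\|\Pi(X_i-x_0)\|^2\,\mathbf 1\{\|X_i-x_0\|\le h\}}{k\sum_i\mathbf 1\{\|X_i-x_0\|\le h\}} .$$

**Corollary 4.7.** *Under the assumptions of Theorem 4.6, suppose that $|r(y)-r(x)|\le C\|y-x\|^\alpha$ for $x\in T$ and $y$ in a neighbourhood of $T$ in $\mathbf S$, where $\alpha>0$. If $Nh^{2\alpha}\log(1/\rho)\to0$, then*
$$\mathrm P\Big(|\widehat r_n(x)-r(x)|\le\widehat s_n(x)\sqrt{b(1/\widehat\rho)+2t}\ \text{ for all }x\in T\Big)\longrightarrow\exp(-e^{-t}).$$

Proof: By Corollary 3.4(a), the numerator of $\widehat\rho^{\,2}$ divided by $\rho^2$, and its denominator, both have mean equivalent to $kNf(x_0)$ and variance $O(N)$. So $\widehat\rho/\rho\to1$ and $b(1/\widehat\rho)-b(1/\rho)\to0$ in probability. By Step 2 above, $\sup_T|r_h-r|/\widehat s_n=O_{\mathrm P}(h^\alpha\sqrt N)$. This is $o_{\mathrm P}((\log(1/\rho))^{-1/2})$, so Theorem 4.6 applies. ■

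Note that $b(1/\rho)-b(1/h)\to\infty$. Under the same assumptions, a band calibrated on the bandwidth, as in finite dimension, therefore has coverage tending to zero.

## 5. Gaussian and log-concave variables

It remains to verify **(D1)** and **(D2)** in examples. Mas [15] proved $\Gamma$-variation for a class of series with independent, equally distributed terms. For log-concave distributions (see Borell [3]), it follows from **(D1)** in enough directions.

**Proposition 5.1.** *Suppose the distribution of $X$ is log-concave, and let $x_0\in\mathbf S$. Suppose that, for subspaces $\mathbf V$ of arbitrarily large dimension,* **(D1)** *holds on a neighbourhood of $x_0$ in $x_0+\mathbf V$. Then $\phi(h)=\mathrm P(\|X-x_0\|\le h)$ satisfies* **(D2)**.

Proof: The function $F(t)=\mathrm P(\|X-x_0\|^2\le2t)$ is positive and log-concave for $t>0$, and $F(0+)=0$. Choose $q=q(t)\in(0,t)$ with $F(t-q)=F(t)/e$. By log-concavity, $F(t+aq)/F(t)$ is at least $e^a$ for $-1\le a\le0$, and at most $e^a$ for all other $a$.

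For the opposite bounds, take $\mathbf V$ of dimension $k\ge2$, and put $m=k/2$. Let $X'$ be the projection of $X$ on $x_0+\mathbf V$, and $D=\|X-X'\|$. The points of $x_0+\mathbf V$ within $\sqrt{2t}$ of $X$ form a ball centered at $X'$, with volume proportional to $(t-D^2/2)_+^m$. Integrate **(D1)** over a fixed closed ball $O\subset U$ of $x_0+\mathbf V$. As in (2), the neighbourhood of its boundary is negligible, and we get
$$F(t)\sim c\,\mathbb E\big[(t-D^2/2)_+^m\,\mathbf 1\{X'\in O\}\big]$$
for some $c>0$.

The $m$-th root of the right side is convex in $t$, by Minkowski's inequality. Compare it with its chord through $t-q$ and $t$. The number
$$\big(1+a(1-e^{-1/m})\big)_+^m$$
is then an upper bound for $\limsup F(t+aq)/F(t)$ when $-1\le a\le0$, and a lower bound for the $\liminf$ for all other $a$. It tends to $e^a$ as $m\to\infty$, which proves (1). ■

**Corollary 5.2.** *Let $\mathbf S$ be infinite dimensional, and let $x_0$ be any point of $\mathbf S$. Then* **(D1)** *and* **(D2)** *hold on $U=x_0+\mathbf V$ in each of the following cases.*

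(a) *$X$ is Gaussian with injective covariance operator $\Sigma$, and $\mathbf V\subset\Sigma(\mathbf S)$.*

(b) *The coordinates of $X$ in an orthonormal basis are independent, with log-concave densities that are positive on $\mathbb R$, and $\mathbf V$ is spanned by finitely many basis vectors.*

(c) *The distribution of $X$ has a density with respect to a distribution in (a) or (b), with the corresponding $\mathbf V$, and this density is continuous and positive at each point of $U$.*

Proof: In (a) and (b), the distribution is log-concave and has full support. For $v\in\mathbf V$, the distribution of $X-v$ has a positive density $g_v(y)$ with respect to that of $X$, jointly continuous in $(v,y)$. In (a) it is
$$g_v(y)=\exp\big(-\langle\Sigma^{-1}v,\ y-\mathbb EX+v/2\rangle\big),$$
and in (b) it is a finite product of ratios of the coordinate densities. Thus
$$\mathrm P(\|X-x_0-v\|\le h)=\mathbb E\big[g_v(X)\mathbf 1\{\|X-x_0\|\le h\}\big].$$
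This gives **(D1)** with $\phi(h)=\mathrm P(\|X-x_0\|\le h)$ and $f(x_0+v)=g_v(x_0)$. Proposition 5.1 gives **(D2)**. In (c), $f$ is multiplied by the density and $\phi$ is unchanged. ■

In case (a), $\rho$ does not depend on $\mathbf V$. The limit in Theorem 4.2 is therefore an isotropic field on the dense subspace $\Sigma(\mathbf S)$, whatever the eigenvalues of $\Sigma$.

For Brownian motion in $L^2[0,1]$ and $x_0=0$, one has $\phi(h)\sim4\pi^{-1/2}h\exp(-1/(8h^2))$ (see Li, Shao [13]), so we may take $\rho=2h^2$. Theorem 4.6 then gives $M_n^2/\log(1/h)\to4k$ in probability, twice the classical constant for a $k$-dimensional covariate. The bandwidth conditions of Corollary 4.7 are met, for example, when $n\phi(h)=h^{-\alpha}$.

Finally, the results do not extend to arbitrary normed spaces. Give $\mathbb R\times L^2[0,1]$ the maximum of the two norms, and let $X$ consist of a standard normal variable and an independent Brownian motion. Along $\mathbb R\times\{0\}$, **(D1)** and **(D2)** hold with $\rho=2h^2$. However, two balls whose centres are at distance $\delta$ on this line share a proportion $(1-\delta/(2h))_++o(1)$ of their probability. The correlation length is then of order $h$, and (5) fails.
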